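\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}_2}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\allowdisplaybreaks

\title{Optimal Control and Stabilization for Linear Mean-field Systems with General State and Input Delays}
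\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper treats infinite horizon control and mean-square stabilization of time-invariant linear mean-field It\^o systems with random initial data. The state and the input enter both the drift and the diffusion through arbitrary finite matrix measures on a bounded delay interval. The results are twofold. 1) For positive semi-definite weights, and without observability, the system is stabilizable by adapted controls if and only if two Hautus conditions hold and a Riccati inequality has a bounded solution set. This inequality has one $n\times n$ unknown and is defined through a deterministic control problem. A finite-dimensional controller then stabilizes exponentially, and the greatest solution determines the infimal cost. Under exact observability and positive definite control weights, the Riccati equation has a unique positive semi-definite solution, and we obtain the optimal controller. 2) For a single input delay, the case of Ma, Qi, Li and Zhang, the criterion is a semidefinite program. It remains valid for singular control weights, where their criterion can fail, and it leads to a geometric characterization of the systems that are stabilizable for every delay.
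\end{abstract}

\section{Introduction}

We are concerned with stabilization and infinite horizon linear quadratic (LQ) control of mean-field systems whose drift and diffusion depend on the past of the state and of the input. For deterministic time-delay systems the theory is mature. Olbrot \cite{Ol} characterized stabilizability by a rank condition, Artstein \cite{Ar} removed input delays by a change of variable, and Kamen-Khargonekar-Tannenbaum \cite{KKT} obtained stabilization by finite-dimensional compensators. Less is known under multiplicative noise. Flandoli \cite{Fl} and Meng-Wang-Zhang \cite{MWZ} studied quadratic control of stochastic delay equations by infinite-dimensional methods. In the absence of control, Appleby-Mao-Riedle \cite{AMR} characterized mean-square stability of scalar equations, and Appleby-Tai \cite{AT} recently treated multidimensional equations with one delay in the diffusion. Zhang-Xu \cite{ZX} gave a Riccati criterion for stabilizability with one input delay; see also Tan-Zhang-Wong \cite{TZW}. Xu-Zhang \cite{XZ} allowed several input delays, with no state-dependent noise, a separate Brownian motion for each delay, and controllers of predictor type.

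For mean-field systems without delay, the infinite horizon problem was studied by Huang-Li-Yong \cite{HLY} and Qi-Zhang \cite{QZ}. Sun-Yuan-Zuo \cite{SYZ} recently proved that open-loop and closed-loop $L^2$-stabilizability coincide in that setting, and that the criteria for deterministic and random initial states differ. We allow random initial data.

Our starting point is Ma-Qi-Li-Zhang \cite{MQLZ}, who added one input delay to the mean-field model. Their main theorem states that, under exact observability, the system is stabilizable if and only if two coupled algebraic Riccati equations have a unique positive definite solution. We improve it in three respects. First, we admit arbitrary point and distributed delays of bounded length, in the state and in the input, in the drift and in the diffusion. The criterion needs no observability and still has a matrix as its only unknown. Second, we impose no form on the controller and no rate on the convergence, and we prove that a finite-dimensional time-invariant controller then achieves exponential decay. Both points are in Theorem \ref{main}. Third, for the model of \cite{MQLZ} we determine exactly when every delay can be tolerated (Theorem \ref{margin}).

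The theorem of \cite{MQLZ} is stated for positive semi-definite control weights. Remark \ref{counter} shows that it fails in that generality. Theorems \ref{obs} and \ref{single} give a version that holds for all such weights.

The main difficulty is that a point delay in the diffusion is an unbounded noise operator on the usual state space, and that with several delays no predictor summarizes the past. We therefore split an arbitrary controlled trajectory into orthogonal pieces, one for each noise increment. Each piece solves a deterministic system and starts with zero history, so its least cost is a quadratic form on $\R^n$.

Several ingredients have precedents. For a fixed linear closed loop, the map $\cL_Z$ used below is the loop gain operator of Filo-Bamieh \cite{FB}, and the same renewal structure underlies \cite{AMR,AT}. The link between mean-square stabilization by linear controllers and $H_2$ optimization appears in Elia \cite{El}. Cheng-Chen \cite{CC} gave a fixed point criterion for sampled systems. Greatest solutions of matrix inequalities go back to Willems \cite{Wi} and Ait Rami-Zhou \cite{AZ}. Our uniqueness argument is that of Krasnosel'skii \cite{Kr} for concave maps, and the use of rational approximation follows the idea of \cite{KKT}.

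Section 2 proves the decomposition on a finite horizon. Section 3 contains the stabilization criteria, the optimal controller and the delay margin. Section 4 works out two examples and Section 5 concludes. The proofs are collected in the Appendix.

\textbf{Notation}: $x'$ is the transpose of $x$, and inequalities between symmetric matrices refer to the semi-definite order. The process $w=(w_1,\dots,w_d)$ is a standard Brownian motion, and $\cF_t$ is the augmented filtration generated by $w$ and by a $\sigma$-field $\cF_0$ independent of $w$. We assume that $\cF_0$ carries a random sign $\kappa$, equal to $\pm1$ with probability $1/2$ each. For a finite matrix measure $\mu$ on $[0,h]$, we write $(\mu*f)(t)=\int_{[0,h]}\mu(d\theta)f(t-\theta)$; this is a bounded operation from $L^2(-h,T)$ to $L^2(0,T)$ for $T\le\infty$. A hat denotes the Laplace transform over $[0,\infty)$, and $H^2$ is the Hardy space of the right half-plane. We put $\cM=\R^n\times L^2(-h,0;\R^{n+m})$. The letter $c$ denotes positive constants.

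\section{Finite Horizon Problem}
\subsection{Problem Statement}

Consider the system
\begin{align}\label{sys}
dx(t)={}&\big\{A*x+\bar A*\E x+B*u+\bar B*\E u\big\}(t)\,dt\\\notag
&+\sum_{k=1}^d\big\{C_k*x+\bar C_k*\E x+D_k*u+\bar D_k*\E u\big\}(t)\,dw_k(t),
\end{align}
where $x(t)\in\R^n$, $u(t)\in\R^m$, and the coefficients are finite real matrix measures on $[0,h]$, $h\ge0$. Write $z=(x',u')'$ and $\pi_tz=(x(t),z(t+\cdot)|_{[-h,0)})\in\cM$. The initial datum $\phi=\pi_0z$ is any square-integrable $\cF_0$-measurable element of $\cM$. A \emph{control} is a progressively measurable process with $\E\int_0^T|u|^2dt<\infty$ for all $T$. Picard iteration gives a unique solution of \eqref{sys} for each datum and control.

We say that \eqref{sys} has a \emph{single input delay} if $A,\bar A,C_k,\bar C_k$ are point masses at $0$ and $B,\bar B,D_k,\bar D_k$ are point masses at $h$. We then identify the measures with matrices. With $d=1$ this is the model of \cite{MQLZ}.

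The cost functional is
\begin{equation}\label{cost}
J_T=\E\int_0^T\big\{x'Qx+\E[x']\bar Q\E[x]+u'Ru+\E[u']\bar R\E[u]\big\}dt .
\end{equation}

\begin{assumption}\label{a1}
$Q\ge0$, $Q+\bar Q\ge0$, $R\ge0$, $R+\bar R\ge0$.
\end{assumption}

The index $1$ will refer to the fluctuation and the index $2$ to the mean. Thus $z_1=z-\E z$, $z_2=\E z$, and likewise for $x$, $u$ and $\phi$. Put $A_1=A$, $A_2=A+\bar A$, define $B_i,C_{ik},D_{ik},Q_i,R_i$ in the same way, and set
\[
F_i=[A_i\ \ B_i],\qquad G_{ik}=[C_{ik}\ \ D_{ik}],\qquad W_i=\operatorname{diag}(Q_i,R_i).
\]
Then \eqref{sys} reads
\begin{equation}\label{split}
dx_1=F_1*z_1\,dt+\sum_k\sigma_k\,dw_k,\qquad \dot x_2=F_2*z_2,\qquad \sigma_k=G_{1k}*z_1+G_{2k}*z_2 .
\end{equation}
By \emph{system $i$} we mean the deterministic equation $\dot x=F_i*y$ for a path $y=(x',u')'$. For a matrix $P\ge0$ we give it the running cost
\[
\ell_i^P(y)=y'W_iy+\sum_k(G_{ik}*y)'P(G_{ik}*y).
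\]
Since $z_1$ is centered,
\begin{equation}\label{aug}
J_T+\E\int_0^T\sum_k\sigma_k'P\sigma_k\,dt=\E\int_0^T\ell_1^P(z_1)\,dt+\int_0^T\ell_2^P(z_2)\,dt .
\end{equation}

\begin{problem}
For an arbitrary control, express the right side of \eqref{aug} through trajectories of systems 1 and 2.
\end{problem}

\subsection{Decomposition of the Cost}

The mean $z_2$ already solves system 2. To treat $z_1$, identify a path on $[-h,T]$ with the element $(x(T),z|_{(-h,T)})$ of $\mathcal H_T=\R^n\times L^2(-h,T;\R^{n+m})$.

\begin{theorem}\label{dec}
For every datum, control and $T>0$,
\begin{equation}\label{rep}
z_1=z^0+\sum_k\int_0^Tz^{k,s}\,dw_k(s)\quad\text{in }\mathcal H_T .
\end{equation}
Here $z^0$ is $\cF_0$-measurable and solves system 1 with datum $\phi_1$. The process $s\mapsto z^{k,s}$ is progressive and square integrable. For almost every $(s,\omega)$, the path $z^{k,s}$ vanishes before time $s$ and solves system 1 on $[s,T]$ with $\pi_sz^{k,s}=(\sigma_k(s),0)$. Consequently every bounded quadratic form $q$ on $\mathcal H_T$ satisfies
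\begin{equation}\label{iso}
\E q(z_1)=\E q(z^0)+\sum_k\E\int_0^Tq(z^{k,s})\,ds .
\end{equation}
\end{theorem}

\textit{Proof}. See Appendix A. \qed

\section{Infinite Horizon Problem}
\subsection{Problem Statement}

Let $J$ denote \eqref{cost} with $T=\infty$.

\begin{definition}\label{dstab}
A control is \emph{stabilizing} for the datum $\phi$ if $\liminf_{t\to\infty}\E\|\pi_tz\|^2=0$. It is \emph{admissible} if $\E\int_0^\infty|z|^2dt<\infty$. System \eqref{sys} is \emph{stabilizable} if every datum has a stabilizing control.
\end{definition}

Admissible controls are stabilizing, because they make $\E\|\pi_tz\|^2$ integrable in $t$.

\begin{definition}
System \eqref{sys} is \emph{exactly observable} if every solution with $u=0$ on $[-h,\infty)$ and $J=0$ has $x(0)=0$ a.s.
\end{definition}

For a single input delay, this follows from the exact observability assumed in \cite{MQLZ}.

\begin{problem}\label{p2}
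Decide whether \eqref{sys} is stabilizable and, if it is, minimize $J$ over the admissible controls.
\end{problem}

\subsection{Solution to Problem \ref{p2}}

Put $\Delta_i(s)=[sI-\hat A_i(s)\ \ -\hat B_i(s)]$. The Hautus conditions for systems 1 and 2 are
\begin{equation}\label{H}
\operatorname{rank}\Delta_i(s)=n\qquad\text{for }\re s\ge0,\quad i=1,2 .
\end{equation}
For $\psi\in\cM$, let $\cT_i(\psi)$ be the set of solutions $y\in L^2(-h,\infty)$ of system $i$ with $\pi_0y=\psi$. Define
\[
V_i^P(\psi)=\inf_{y\in\cT_i(\psi)}\int_0^\infty\ell_i^P(y)\,dt .
\]

\begin{lemma}\label{quad}
Under Assumption \ref{a1} and \eqref{H}, there are bounded linear maps $L_i:\cM\to L^2(-h,\infty)$ with $L_i\psi\in\cT_i(\psi)$. For each $P\ge0$, $V_i^P$ is a bounded quadratic form on $\cM$.
\end{lemma}

\textit{Proof}. See Appendix B. \qed

\medskip
Define the symmetric matrix $\Phi_i(P)$ by $\xi'\Phi_i(P)\xi=V_i^P(\xi,0)$ for $\xi\in\R^n$. Let $\Psi$ be the map $\Phi_1$ for the weight $W_1=0$. Our \emph{Riccati equation} is
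\begin{equation}\label{ric}
P=\Phi_1(P),\qquad P\ge0,
\end{equation}
and $\mathcal S=\{P:0\le P\le\Phi_1(P)\}$ is the solution set of the corresponding inequality. For a random datum put $V^P(\phi)=\E V_1^P(\phi_1)+V_2^P(\phi_2)$. The next theorem is the main result of the paper.

\begin{theorem}\label{main}
Under Assumption \ref{a1}, the following statements are equivalent.
\begin{enumerate}
\item[(i)] System \eqref{sys} is stabilizable.
\item[(ii)] There are a finite-dimensional controller
\[
\begin{pmatrix}\dot\eta(t)\\u(t)\end{pmatrix}=K\begin{pmatrix}\eta(t)\\x(t)\end{pmatrix}+\bar K\,\E\begin{pmatrix}\eta(t)\\x(t)\end{pmatrix}
\]
with constant matrices $K,\bar K$, and constants $c,\alpha>0$, such that for every datum $\phi$ and every square-integrable $\cF_0$-measurable $\eta(0)$,
\[
\E\big[\|\pi_tz\|^2+|\eta(t)|^2\big]\le ce^{-2\alpha t}\,\E\big[\|\phi\|^2+|\eta(0)|^2\big],\qquad t\ge0 .
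\]
\item[(iii)] Condition \eqref{H} holds and $\mathcal S$ is bounded.
\item[(iv)] Condition \eqref{H} holds and $\Psi(S)<S$ for some $S>0$.
\end{enumerate}
In this case $\mathcal S$ has a greatest element $P$, which solves \eqref{ric}. For every datum,
\begin{equation}\label{value}
\inf_{u\ \mathrm{admissible}}J=\inf_{u\ \mathrm{stabilizing}}J=V^P(\phi).
\end{equation}
\end{theorem}

\textit{Proof}. See Appendix C. \qed

\medskip
With observability, the criterion takes the form that it has in \cite{MQLZ}.

\begin{theorem}\label{obs}
Let Assumption \ref{a1} hold and let \eqref{sys} be exactly observable. Suppose that either (a) $R>0$ and $R+\bar R>0$, or (b) the system has a single input delay $h>0$.

(1) System \eqref{sys} is stabilizable if and only if \eqref{H} holds and \eqref{ric} has a solution. The solution $P$ is then unique, $P>0$ and $\Phi_2(P)>0$. The iterates of $\Phi_1$ converge geometrically to $P$ from every positive semi-definite matrix.

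(2) In case (a), if the system is stabilizable, then $V_i^P(\psi)$ is attained at a unique path $\mathcal O_i\psi$, and $\mathcal O_i$ is linear and bounded. Problem \ref{p2} has a unique optimal control. It is given by the last $m$ rows of
\begin{equation}\label{opt}
z(t)=(\mathcal O_1\phi_1)(t)+(\mathcal O_2\phi_2)(t)+\int_0^tZ(t-s)\,d\nu(s),
\end{equation}
where $Z(\cdot)\xi=\mathcal O_1(\xi,0)$ and $d\nu=dx-(F_1*z_1+F_2*z_2)\,dt$ is the observed innovation.
\end{theorem}

\textit{Proof}. See Appendix D. \qed

\begin{remark}
For general delays, evaluating $\Phi_1$ means solving a deterministic LQ problem with delay, and we do not claim a closed formula for it. We also give no bound on the dimension of $\eta$.
\end{remark}

\subsection{Single Input Delay}

For a single input delay, \eqref{H} says that the pairs $(A_i,B_i)$ are stabilizable. For symmetric matrices $P$ and $Y$ put
\begin{gather*}
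\Pi_i=A_i'Y+YA_i+Q_i+\sum_kC_{ik}'PC_{ik},\\
M_i=B_i'Y+\sum_kD_{ik}'PC_{ik},\qquad \Upsilon_i=R_i+\sum_kD_{ik}'PD_{ik},
\end{gather*}
and consider the linear matrix inequality
\begin{equation}\label{lmi}
\begin{pmatrix}\Pi_i&M_i'\\M_i&\Upsilon_i\end{pmatrix}\ge0 .
\end{equation}

\begin{theorem}\label{single}
Let Assumption \ref{a1} hold and let \eqref{sys} have a single input delay $h\ge0$.

(1) Under \eqref{H}, for each $P\ge0$ inequality \eqref{lmi} has a greatest solution $Y_i\ge0$. With $\Pi_i$ evaluated at $(P,Y_i)$,
\begin{equation}\label{phi}
\Phi_i(P)=Y_i+\int_0^he^{A_i't}\Pi_ie^{A_it}dt .
\end{equation}

(2) The system is stabilizable if and only if \eqref{H} holds and the semidefinite program
\[
\text{maximize }\tr P\ \text{ over }(P,Y)\ \text{ subject to \eqref{lmi} for $i=1$ and }\ 0\le P\le Y+\int_0^he^{A't}\Pi_1e^{At}dt
\]
has a finite value. The optimal $P$ is then the greatest solution of \eqref{ric}.

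(3) The system is stabilizable as soon as every datum has a control with $\liminf_{t\to\infty}\E|x(t)|^2=0$. No condition on the growth of $u$ is needed.
\end{theorem}

\textit{Proof}. See Appendix E. \qed

\begin{remark}
By part (3) and Theorem \ref{main}, Definition \ref{dstab} agrees with the definition of stabilizability in \cite{MQLZ}. Suppose also that Theorem \ref{obs}(2) applies. The quadratic form \eqref{lmi} then vanishes along the deterministic minimizers for $t\ge h$. Hence $\Pi_i=M_i'\Upsilon_i^{-1}M_i$, and the minimizers obey $u(t-h)=K_ix(t)$ with $K_i=-\Upsilon_i^{-1}M_i$. Together with \eqref{ric} and \eqref{phi}, these are the coupled equations of \cite{MQLZ}, with their $\bar P$ equal to $Y_2-Y_1$. Formula \eqref{opt} becomes their controller $u(t-h)=K_1\E[x(t)|\cF_{t-h}]+(K_2-K_1)\E[x(t)]$.
\end{remark}

\begin{remark}\label{counter}
For singular weights, \eqref{lmi} cannot be replaced by $\Pi_i=M_i'\Upsilon_i^\dag M_i$, the equation with Moore-Penrose inverse used in \cite{MQLZ}. Take $dx=u(t-h)dt$ with $h>0$, $Q=1$ and all other weights zero. This system is stabilizable and exactly observable. Since $\Upsilon_1=0$, the first Riccati equation of \cite{MQLZ} reads $-1=0$. Here \eqref{lmi} gives $Y_1=0$, and \eqref{ric} has the solution $P=h$. For the datum $(1,0)$ the infimum $h$ is not attained, since $x$ is continuous and $x(h)=1$. Thus Theorem \ref{obs}(2) does not extend to case (b).
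\end{remark}

We now let $h$ vary. To the tuple $\Sigma=(A,B,C_k,D_k)$ attach two subspaces.
\begin{itemize}
\item $\cN(\Sigma)$ is the set of $\xi$ for which the free motion $dy=Ay\,dt+\sum_kC_ky\,dw_k$, $y(0)=\xi$, satisfies $\sup_t\E|y(t)|^2<\infty$.
\item $\cR(\Sigma)$ is the largest $A$-invariant subspace of $\bigcap_k\ker C_k$ whose points can be steered to $0$ in finite time by $\dot x=Ax+Bv$ while $C_kx+D_kv\equiv0$ for all $k$.
\end{itemize}
The points that can be steered in this way form the largest output-nulling controllability subspace of geometric control \cite{TSH}. Call a subspace \emph{invariant} if it is invariant under $A$ and all $C_k$. Then $\cR$ is invariant, and so is $\cN$ (Appendix F). An invariant subspace $\cV$ defines a quotient tuple $\Sigma/\cV$ on $\R^n/\cV$. Define increasing invariant subspaces by
\[
\cV_0=\{0\},\qquad \cV_{j+1}/\cV_j=\cN(\Sigma/\cV_j)+\cR(\Sigma/\cV_j).
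\]

\begin{theorem}\label{margin}
Fix the matrices of a system with a single input delay. If it is not stabilizable for $h=0$, it is not stabilizable for any $h$. Otherwise there is $h^*\in(0,\infty]$ such that it is stabilizable exactly for $0\le h<h^*$, and
\[
h^*=\infty\quad\text{if and only if}\quad\cV_n=\R^n .
\]
\end{theorem}

\textit{Proof}. See Appendix F. \qed

\section{Numerical Examples}

All barred coefficients are zero in this section. The first system,
\[
dx(t)=[x(t)+u(t)]dt+[u(t)-u(t-h)]dw(t),\qquad Q=0,\quad R=1,
\]
has two input lags in the same noise term, so it lies outside \cite{MQLZ,XZ}. Condition \eqref{H} holds, and $\cT_1(1,0)$ corresponds to the inputs $u\in L^2(0,\infty)$ with $\hat u(1)=-1$. Write $P=\beta(1+\beta)$ with $\beta\ge0$, and let $v(t)=(1+\beta)u(t)-\beta u(t-h)$. The map $u\mapsto v$ is a bijection of $L^2(0,\infty)$, and $\int_0^\infty\ell_1^P\,dt=\|v\|^2$. The least value of $\|v\|^2$ for given $\hat v(1)$ is $2\hat v(1)^2$. Therefore
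\[
\Phi_1(P)=2\big[1+(1-e^{-h})\beta\big]^2 .
\]
The set $\mathcal S$ is bounded exactly when $2(1-e^{-h})^2<1$. So the system is stabilizable if and only if $h<\ln(2+\sqrt2)\approx1.228$. For $h=\ln2$ we get $\beta=1+\sqrt5$ and $P=7+3\sqrt5\approx13.71$.

The second system has state $(a,b)'$ and two inputs:
\[
da=[a+u_a(t-h)]dt+\tfrac12b\,dw,\qquad db=[2b+u_b(t-h)]dt .
\]
Here $\cV_1$ is the $a$-axis and $\cV_2=\R^2$, so $h^*=\infty$, although both modes are unstable. Now impose $u_a=u_b$. Then $\cN=\cR=\{0\}$. With zero weights, the greatest solution of \eqref{lmi} is $Y=\frac12P_{11}\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. Hence $\Psi(P)=P_{11}\Psi(I)$ and $\Psi(I)_{11}=\frac12e^{2h}$. Theorem \ref{main}(iv) gives $h^*=\frac12\ln2\approx0.347$.

\section{Conclusion}

For time-invariant linear mean-field systems with bounded state and input delays and random initial data, stabilizability is decided by two Hautus conditions and a Riccati inequality in one matrix unknown. Whenever stabilization is possible, a finite-dimensional controller achieves it. The optimal controller is obtained under exact observability and positive definite control weights. For a single input delay the criterion is a semidefinite program, and a recursion of at most $n$ steps decides whether the delay margin is infinite.

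\section{Appendix}

\subsection{Appendix A: Proof of Theorem \ref{dec}}

Regard $u_1$ as a random element of $L^2(0,T;\R^m)$. The martingale representation theorem, applied to its coordinates in an orthonormal basis, gives
\[
u_1=u^0+\sum_k\int_0^Tv^{k,s}dw_k(s),\qquad u^0=\E[u_1|\cF_0],
\]
with predictable square-integrable $L^2(0,T;\R^m)$-valued integrands. For each rational $r\in[0,T]$, the element $1_{[0,r]}u_1$ is $\cF_r$-measurable. Hence $1_{[0,r]}v^{k,s}=0$ for almost every $(s,\omega)$ with $s>r$. It follows that $v^{k,s}$ vanishes on $[0,s]$.

Let $z^0$ solve system 1 with datum $\phi_1$ and input $u^0$. Let $z^{k,s}$ be the path $y$ with zero history, input $v^{k,s}$ and state
\[
x(t)=1_{[s,T]}(t)\sigma_k(s)+\int_0^t(F_1*y)(r)\,dr .
\]
As an element of $\mathcal H_T$, this path depends continuously on $(s,\sigma_k(s),v^{k,s})$, and its norm is at most $c(|\sigma_k(s)|+\|v^{k,s}\|)$. So it has the stated properties.

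Let $\tilde z$ be the right side of \eqref{rep}. It has the same history and input as $z_1$. Bounded linear maps commute with stochastic integrals, so
\[
\tilde x(t)=x_1(0)+\int_0^tF_1*\tilde z\,dr+\sum_k\int_0^t\sigma_k\,dw_k
\]
for almost every $t$ and for $t=T$. By \eqref{split}, $z_1$ satisfies the same equation, and Gronwall's inequality gives $\tilde z=z_1$. Finally, \eqref{iso} is the It\^o isometry in $\mathcal H_T$. \qed

\subsection{Appendix B: Proof of Lemma \ref{quad}}

Fix $i$ and drop it from the notation. A \emph{response} is an $(n+m)\times n$ matrix function $Z$ such that $Z\xi\in\cT(\xi,0)$ for all $\xi$. We extend it by zero to all $t<0$. By the Paley-Wiener theorem, responses correspond exactly to the real functions $\hat Z\in H^2$ with $\Delta\hat Z=I$. Here real means real on the real axis.

Let $\mathcal A$ be the algebra of functions holomorphic in $\re s>0$ and continuous on the closed half-plane including $\infty$. It is the disc algebra in the variable $(s-1)/(s+1)$. Polynomials in this variable are dense in $\mathcal A$, and finitely many elements without a common zero generate the unit ideal \cite{Ho}.

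The matrix $\Delta^\circ(s)=\Delta(s)/(s+1)$ has entries in $\mathcal A$, and $\Delta^\circ(\infty)=[I\ \ 0]$. Let $E_j$ run over the matrices that select $n$ columns. By \eqref{H}, the minors $\det(\Delta^\circ E_j)$ have no common zero. So $\sum_ja_j\det(\Delta^\circ E_j)=1$ for some $a_j\in\mathcal A$, which become real after averaging with $\overline{a_j(\bar s)}$. Then
\begin{equation}\label{bez}
\Theta_0=\sum_ja_jE_j\operatorname{adj}(\Delta^\circ E_j)\quad\text{satisfies}\quad\Delta^\circ\Theta_0=I .
\end{equation}
Thus $\hat Z_0=\Theta_0/(s+1)$ defines a response.

For $\psi=(\xi,\chi)$, extend $\chi$ by zero and put $f=1_{[0,\infty)}(F*\chi)$. This function is supported in $[0,h]$ and $\|f\|_{L^1}\le c\|\psi\|$. Then $L\psi=\chi+Z_0\xi+Z_0*f$ belongs to $\cT(\psi)$, and $L$ is linear and bounded.

Finally, $\cT(\psi)=L\psi+\cT(0)$, and $\int_0^\infty\ell^P(y)dt=\|\Lambda y\|^2$ for a bounded linear map $\Lambda$ into a Hilbert space. So $V^P(\psi)$ is the squared distance from $\Lambda L\psi$ to the subspace $\Lambda\cT(0)$. This is a bounded quadratic form. \qed

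\subsection{Appendix C: Proof of Theorem \ref{main}}

The proof proceeds as follows.
\begin{itemize}
\item Steps 1 and 2 bound the cost from below and construct controls with known cost.
\item Step 3 proves an alternative for the deterministic problem.
\item Steps 4 and 5 deduce the equivalences.
\item Step 6 identifies the greatest solution and the value.
\end{itemize}

Assume \eqref{H} in Steps 1--3. For a response $Z$ of system 1 put
\[
N_Z=\int_0^\infty Z'W_1Z\,dt,\qquad\cL_Z(P)=\sum_k\int_0^\infty(G_{1k}*Z)'P(G_{1k}*Z)\,dt .
\]
The linear map $\cL_Z$ and its adjoint preserve the order. Such a map $\cL$ has spectral radius less than one if and only if $\cL(S)<S$ for some $S>0$. Indeed, this inequality makes the powers of $\cL$ decay geometrically, and conversely one takes $S=\sum_{j\ge0}\cL^j(I)$. We call $Z$ \emph{stable} if $\cL_Z$ has this property.

Each $V_i^P(\psi)$ is an infimum of nondecreasing affine functions of $P$. This gives the following facts.
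\begin{enumerate}
\item[(F1)] $\Phi_1$ is nondecreasing and concave, and $\Phi_1(P+tS)\ge\Phi_1(P)+t\Psi(S)$ for $P,S\ge0$ and $t\ge0$.
\item[(F2)] If $P_j\downarrow P\ge0$, then $V_i^{P_j}\downarrow V_i^P$ pointwise.
\item[(F3)] $\Phi_1(P)\le N_Z+\cL_Z(P)$ for every response. For given $P$, the trace of the difference can be made arbitrarily small by choosing each column of $Z$ nearly optimal.
\end{enumerate}

\textit{Step 1: a lower bound.} Concatenating trajectories shows that every solution $y$ of system $i$ on $[s,T]$ satisfies
\begin{equation}\label{dpp}
\int_s^T\ell_i^P(y)\,dt+V_i^P(\pi_Ty)\ge V_i^P(\pi_sy).
\end{equation}
Apply \eqref{iso} to $q(y)=\int_0^T\ell_1^P(y)dt+V_1^P(\pi_Ty)$, and apply \eqref{dpp} to $z^0$, $z^{k,s}$ and $z_2$. With \eqref{aug} we obtain, for every control and every $P\ge0$,
\begin{equation}\label{low}
J_T+V^P(\pi_Tz)\ge V^P(\phi)+\E\int_0^T\sum_k\sigma_k'\big[\Phi_1(P)-P\big]\sigma_k\,dt .
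\end{equation}

\textit{Step 2: construction of controls.} Let $Z$ be stable, say $\cL_Z(S)\le\gamma S$ with $S>0$ and $\gamma<1$. Let $y_2\in\cT_2(\phi_2)$. Let $y_1$ be a centered, square-integrable, $\cF_0$-measurable path with $y_1\in\cT_1(\phi_1)$ a.s. Consider
\begin{equation}\label{volt}
\sigma_k(t)=(G_{1k}*y_1+G_{2k}*y_2)(t)+\sum_j\int_0^t(G_{1k}*Z)(t-s)\sigma_j(s)\,dw_j(s)
\end{equation}
in the space of progressive processes with squared norm $\E\int_0^\infty\sum_k\sigma_k'S\sigma_k\,dt$. By the It\^o isometry, the last term has squared norm $\E\int_0^\infty\sum_j\sigma_j'\cL_Z(S)\sigma_j\,ds$. It is therefore a contraction, and \eqref{volt} has a unique solution. Put
\begin{equation}\label{syn}
z(t)=y_1(t)+y_2(t)+\sum_k\int_0^tZ(t-s)\sigma_k(s)\,dw_k(s).
\end{equation}
This process is adapted and square integrable, with mean $y_2$. As in Appendix A, it solves \eqref{split} with datum $\phi$. Its input is thus admissible. By \eqref{aug} and the isometry, for every $P\ge0$,
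\begin{equation}\label{up}
J=\E\int_0^\infty\big[\ell_1^P(y_1)+\ell_2^P(y_2)\big]dt+\E\int_0^\infty\sum_k\sigma_k'\big[N_Z+\cL_Z(P)-P\big]\sigma_k\,dt .
\end{equation}

\textit{Step 3: an alternative.} Exactly one of the following holds:
\[
(\alpha)\ \text{there is a stable response};\qquad(\beta)\ \text{there is }P\ne0\text{ with }0\le P\le\Psi(P).
\]
They exclude each other, because $P\le\Psi(P)\le\cL_Z(P)$ gives $P\le\cL_Z^j(P)\to0$.

Consider the convex cone of finite sums of the matrices
\[
\xi\xi'-\sum_k\int_0^\infty(G_{1k}*y)(G_{1k}*y)'dt,\qquad\xi\in\R^n,\quad y\in\cT_1(\xi,0).
\]
Suppose it contains no positive definite matrix. Separation gives a nonzero $P\ge0$ whose trace pairing with each of these matrices is nonpositive. This is $(\beta)$.

Otherwise, take a positive definite sum, and collect its vectors $\xi$ and paths $y$ as the columns of $\Xi$ and $\mathbf Y$. Then
\[
X:=\Xi\Xi'>\sum_k\int_0^\infty(G_{1k}*\mathbf Y)(G_{1k}*\mathbf Y)'dt .
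\]
So $X>0$, and $Z=\mathbf Y\Xi'X^{-1}$ is a response. Since $\Xi'X^{-1}\Xi$ is an orthogonal projection,
\[
\cL_Z^*(X)=\sum_k\int_0^\infty(G_{1k}*\mathbf Y)\,\Xi'X^{-1}\Xi\,(G_{1k}*\mathbf Y)'dt<X .
\]
Hence $Z$ is stable.

\textit{Step 4: each of (i), (iii), (iv) implies \eqref{H} and $(\alpha)$.} Assume (i), and suppose that $\zeta^*\Delta_i(\lambda)=0$ with $\zeta\ne0$ and $\re\lambda\ge0$. For a solution $y$ of system $i$ put, in the manner of \cite{Ar},
\begin{equation}\label{mode}
g(t)=\zeta^*\Big[x(t)+\int_{[0,h]}F_i(d\theta)\int_{t-\theta}^te^{\lambda(t-\theta-r)}y(r)\,dr\Big].
\end{equation}
Since $\zeta^*\hat F_i(\lambda)y=\lambda\zeta^*x$, differentiation gives $\dot g=\lambda g$. So $c\|\pi_ty\|\ge|g(t)|\ge|g(0)|$. Choose a real $\xi$ with $\zeta^*\xi\ne0$. If $i=2$, take $\phi=(\xi,0)$ and $y=\E z$. If $i=1$, take $\phi=(\kappa\xi,0)$ and $y=\E[\kappa z]$. Under any control, $y$ solves system $i$ with datum $(\xi,0)$, and $\|\pi_ty\|^2\le\E\|\pi_tz\|^2$. So no control is stabilizing. This contradiction proves \eqref{H}.

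If $(\beta)$ held, choose $\xi$ with $P\xi\ne0$ and apply \eqref{low} with zero weights and $\phi=(\kappa\xi,0)$. For every control and every $T$,
\begin{equation}\label{obst}
c\,\E\|\pi_Tz\|^2\ge V^P(\pi_Tz)\ge\xi'\Psi(P)\xi>0 .
\end{equation}
This contradicts (i). Hence $(\alpha)$ holds.

Under \eqref{H}, statements (iii) and (iv) are in fact equivalent to $(\alpha)$. For (iv) this is (F3) with zero weights. If $Z$ is stable, then (F3) gives $P\le\sum_j\cL_Z^j(N_Z)$ for all $P\in\mathcal S$, so $\mathcal S$ is bounded. If $P$ satisfies $(\beta)$, then (F1) gives $tP\in\mathcal S$ for all $t\ge0$, so $\mathcal S$ is unbounded.

\textit{Step 5: \eqref{H} and $(\alpha)$ imply (ii).} Fix $i$, and let $Z$ be a response of system $i$, stable if $i=1$. We use the notation of Appendix B. Choose a real matrix $H$ over $\mathcal A$ with $H/(s+1)$ close to $\hat Z$ in $H^2$, for instance by truncating the Laguerre expansion. Put $\Theta=\Theta_0+(I-\Theta_0\Delta^\circ)H$. By \eqref{bez} and $\Delta^\circ\hat Z=I/(s+1)$,
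\[
\Delta^\circ\Theta=I,\qquad\frac{\Theta}{s+1}-\hat Z=(I-\Theta_0\Delta^\circ)\Big(\frac H{s+1}-\hat Z\Big).
\]
In particular, the upper block of $\Theta(\infty)$ is $I$. Approximate $\Theta$ uniformly by a real polynomial $\tilde\Theta$ in $(s-1)/(s+1)$ with $\tilde\Theta(\infty)=\Theta(\infty)$. Then $\Gamma=\Delta^\circ\tilde\Theta$ is uniformly close to $I$ on $\re s\ge0$. So $\tilde\Theta\Gamma^{-1}/(s+1)$ is the transform of a response $\tilde Z$, which can be made arbitrarily close to $Z$ in $L^2$. For $i=1$ we may therefore assume that $\tilde Z$ is stable.

On $\re s\ge-1/2$ the matrix $\Gamma$ is holomorphic and tends to $I$ at infinity. Its determinant has finitely many zeros there, and none with $\re s\ge0$. Hence $\Gamma^{-1}$ is bounded on $\re s\ge-\alpha_0$ for some $\alpha_0\in(0,1/2)$.

Take a real realization $\tilde\Theta=D_c+C_c(sI-A_c)^{-1}B_c$ in which $-1$ is the only eigenvalue of $A_c$. For $t\ge0$ impose
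\[
\dot\eta=A_c\eta+B_ce,\qquad y=C_c\eta+D_ce,\qquad y=(x',u')'.
\]
The upper block of $D_c$ is $I$. So the first $n$ rows of the second equation determine $e$ from $(\eta,x)$, and the other rows define $u$. We obtain $(\dot\eta',u')'=K^{(i)}(\eta',x')'$ for a constant matrix $K^{(i)}$.

Close system $i$ with this controller. For a datum $\psi=(\xi,\chi)$, and $f$ as in Appendix B, we have $\Delta\hat y=\xi+\hat f$ for large $\re s$. Thus
\[
\hat e=\frac{\Gamma^{-1}}{s+1}\Big[\xi+\hat f-\Delta C_c(sI-A_c)^{-1}\eta(0)\Big].
\]
On $\re s\ge-\alpha_0$ the bracket is holomorphic and bounded by $c(\|\psi\|+|\eta(0)|)$. The Paley-Wiener theorem gives
\begin{equation}\label{detexp}
\int_0^\infty e^{2\alpha_0t}\big(|y|^2+|\eta|^2\big)dt\le c\big(\|\psi\|^2+|\eta(0)|^2\big).
\end{equation}
When $\chi=0$ and $\eta(0)=0$, we have $y=\tilde Z\xi$.

Give the two controllers the same dimension by adding decoupled states with eigenvalue $-1$, and use the smaller $\alpha_0$ for both. Set $K=K^{(1)}$ and $\bar K=K^{(2)}-K^{(1)}$. The resulting closed loop of \eqref{sys} is a linear delay equation with locally bounded second moments. Its mean is the deterministic closed loop for $i=2$. Its fluctuation is the closed loop for $i=1$, forced by $\sum_k\sigma_kdw_k$. Variation of constants gives \eqref{volt} and \eqref{syn} with $Z=\tilde Z$, where $y_1,y_2$ are the unforced closed-loop paths. It gives the analogous formula for $\eta$.

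Let $S>0$ satisfy $\cL_{\tilde Z}(S)<S$. By \eqref{detexp} and dominated convergence, there are $\alpha\in(0,\alpha_0]$ and $\gamma<1$ with
\[
\sum_k\int_0^\infty e^{2\alpha t}(G_{1k}*\tilde Z)'S(G_{1k}*\tilde Z)\,dt\le\gamma S .
\]
Put $c_0=\E[\|\phi\|^2+|\eta(0)|^2]$ and $I_T=\E\int_0^Te^{2\alpha t}\sum_k\sigma_k'S\sigma_k\,dt<\infty$. From \eqref{volt} and \eqref{detexp} we get $I_T\le cc_0+\gamma I_T$, so $I_\infty\le cc_0$. The variation of constants formula now gives $\E\int_0^\infty e^{2\alpha t}(|z|^2+|\eta|^2)dt\le cc_0$. It\^o's formula for $e^{2\alpha t}(|x|^2+|\eta|^2)$ then yields $\E[|x(t)|^2+|\eta(t)|^2]\le cc_0e^{-2\alpha t}$. These two bounds prove (ii). Since (ii) implies (i), the four statements are equivalent.

\textit{Step 6: the greatest solution and the value.} Let $Z$ be stable and $\varepsilon\ge0$. Put $\bar S=\sum_j\cL_Z^j(N_Z+\varepsilon I)$. By (F3), $\Phi_1(\bar S)+\varepsilon I\le\bar S$, and $\bar S$ dominates every solution of $0\le P\le\Phi_1(P)+\varepsilon I$. The iterates of $\Phi_1+\varepsilon I$ starting from $\bar S$ therefore decrease and dominate all such solutions. By (F2), their limit $P_\varepsilon$ satisfies $P_\varepsilon=\Phi_1(P_\varepsilon)+\varepsilon I$. In particular $P=P_0$ is the greatest element of $\mathcal S$ and solves \eqref{ric}. By maximality, $P_\varepsilon$ is nondecreasing in $\varepsilon$. By (F2), its limit as $\varepsilon\downarrow0$ lies in $\mathcal S$, so $P_\varepsilon\downarrow P$.

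For a stabilizing control, let $T\to\infty$ in \eqref{low} along a sequence with $\E\|\pi_Tz\|^2\to0$. This gives $J\ge V^P(\phi)$.

For the converse fix $\varepsilon>0$. Then $P_\varepsilon>0$, and (F3) provides a response with $N_Z+\cL_Z(P_\varepsilon)<P_\varepsilon$. This response is stable, and the last term of \eqref{up} for the matrix $P_\varepsilon$ is nonpositive. The first term can be made arbitrarily close to $V^{P_\varepsilon}(\phi)$, as follows. Choose $y_2$ nearly optimal. Approximate $\phi_1$ in mean square by an $\cF_0$-measurable simple variable $\psi=\sum_j1_{\Omega_j}\psi_j$, choose nearly optimal paths $y^j\in\cT_1(\psi_j)$, and put
\[
y=\sum_j1_{\Omega_j}y^j+L_1(\phi_1-\psi),\qquad y_1=y-\E y .
\]
Here $\E y\in\cT_1(0)$, so $y_1\in\cT_1(\phi_1)$, and centering does not increase the expected cost. Hence the infimum over admissible controls is at most $V^{P_\varepsilon}(\phi)$. By (F2) and dominated convergence, this tends to $V^P(\phi)$ as $\varepsilon\downarrow0$. This proves \eqref{value}. \qed

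\subsection{Appendix D: Proof of Theorem \ref{obs}}

By Theorem \ref{main}, stabilizability implies \eqref{H} and the solvability of \eqref{ric}. We may therefore assume \eqref{H} throughout.

\textit{Step 1: $\Phi_1^n(0)>0$, and $\Phi_2(P)>0$ whenever $P>0$.} Let $Z_i^{\rm f}\xi$ be the solution of system $i$ with datum $(\xi,0)$ and zero input. We claim that
\begin{equation}\label{free}
\xi'\Phi_i(P)\xi=0\quad\Longrightarrow\quad\ell_i^P(Z_i^{\rm f}\xi)=0\ \text{ a.e. on }[0,\infty).
\end{equation}
In case (a), the inputs of a minimizing sequence tend to zero in $L^2$. The paths then converge to $Z_i^{\rm f}\xi$ in $L^2(-h,T)$ for every $T$, which proves the claim. In case (b), the state and the terms $G_{ik}*y$ on $[0,h)$ do not depend on the input. So $\ell_i^P(Z_i^{\rm f}\xi)$ vanishes on $[0,h)$, and by analyticity it vanishes everywhere.

If $0\le P\le c\tilde P$ with $c\ge1$, then $\Phi_1(P)\le c\Phi_1(\tilde P)$. So $\ker\Phi_1(P)$ depends only on $\ker P$. The kernels of the nondecreasing sequence $\Phi_1^j(0)$ are therefore constant from $j=n$ on. Call this kernel $\mathcal K$, and let $\mathsf p$ be the orthogonal projection onto $\mathcal K^\perp$. By \eqref{free} with $P=\Phi_1^n(0)$, for almost every $t$ the matrices $W_1Z_1^{\rm f}(t)$ and $\mathsf p(G_{1k}*Z_1^{\rm f})(t)$ vanish on $\mathcal K$.

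Take $\xi\in\mathcal K$, $\phi=(\kappa\xi,0)$ and $u=0$. Variation of constants gives \eqref{volt} and \eqref{syn} with $Z=Z_1^{\rm f}$, $y_1=\kappa Z_1^{\rm f}\xi$ and $y_2=0$. Hence
\[
\mathsf p\sigma_k(t)=\sum_j\int_0^t\mathsf p(G_{1k}*Z_1^{\rm f})(t-s)\,\mathsf p\sigma_j(s)\,dw_j(s).
\]
The kernel of this equation is locally bounded, so Gronwall's inequality gives $\sigma_k\in\mathcal K$ a.e. Then \eqref{syn} gives $W_1z=0$, so $J=0$. Exact observability forces $\xi=0$. Thus $\Phi_1^n(0)>0$.

If $P>0$ and $\xi'\Phi_2(P)\xi=0$, then \eqref{free} shows that the deterministic path $Z_2^{\rm f}\xi$ solves \eqref{sys} with zero diffusion and $J=0$. Again $\xi=0$.

\textit{Step 2: proof of (1).} Let $P$ solve \eqref{ric}. Then $P=\Phi_1^n(P)\ge\Phi_1^n(0)>0$. Suppose that $S\ne0$ and $0\le S\le\Psi(S)$, and let $t$ be the largest number with $tS\le P$. Applying (F1) $n$ times gives
\[
P\ge\Phi_1^n(tS)\ge\Phi_1^n(0)+tS>tS,
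\]
contrary to the choice of $t$. So $(\beta)$ fails, and the system is stabilizable by Appendix C.

Choose $\delta\in(0,1)$ with $\Phi_1^n(0)\ge\delta P$. The map $\Phi_1^n$ is nondecreasing and concave. Hence, for $0\le a\le1\le b$,
\[
\Phi_1^n(aP)\ge[1-(1-\delta)(1-a)]P,\qquad\Phi_1^n(bP)\le[1+(1-\delta)(b-1)]P .
\]
The second inequality follows by writing $P$ as a convex combination of $bP$ and $0$. Every positive semi-definite matrix lies between $0$ and some $bP$. So its iterates converge geometrically to $P$, which also proves uniqueness.

\textit{Step 3: proof of (2).} For $\omega\in\R$, consider on $\ker\Delta_i(\mathrm i\omega)$ the Hermitian form
\[
v^*\Big[W_i+\sum_k\hat G_{ik}(\mathrm i\omega)^*P\hat G_{ik}(\mathrm i\omega)\Big]v .
\]
Suppose it vanishes at $v$. Then $W_iv=0$, the input part of $v$ is zero, and $\hat G_{ik}(\mathrm i\omega)v=0$ for all $k$. The real and imaginary parts of $e^{\mathrm i\omega t}v$, $t\ge-h$, multiplied by $\kappa$ if $i=1$, solve \eqref{sys} with $u=0$ and $J=0$. So $v=0$.

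For large $|\omega|$, the state part of any $v\in\ker\Delta_i(\mathrm i\omega)$ is no longer than its input part. Using $R_i>0$ for these $\omega$ and compactness for the others, the form is at least $c|v|^2$, uniformly in $\omega$. Plancherel's theorem gives $\int_0^\infty\ell_i^P(y)dt\ge c\|y\|^2$ on the closed subspace $\cT_i(0)$. The minimizer over $L_i\psi+\cT_i(0)$ therefore exists, is unique, and is a bounded linear function $\mathcal O_i\psi$ of $\psi$.

The response $Z$ in \eqref{opt} satisfies $N_Z+\cL_Z(P)=P$. By (F3),
\[
P-\cL_Z^n(P)=\sum_{j<n}\cL_Z^j(N_Z)\ge\Phi_1^n(0)>0 .
\]
So $\cL_Z^n$, and hence $\cL_Z$, has spectral radius less than one. Step 2 of Appendix C with $y_i=\mathcal O_i\phi_i$ gives \eqref{opt}, because $d\nu=\sum_k\sigma_kdw_k$. By \eqref{up} its cost is $V^P(\phi)$, so it is optimal. It is unique because the admissible controls form an affine set on which $J$ is strictly convex. \qed

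\subsection{Appendix E: Proof of Theorem \ref{single}}

(1) Let $Y_i\ge0$ be the matrix $\Phi_i(P)$ of the same system with $h=0$. Apply \eqref{dpp} to that system with a constant input on $[0,T]$, and differentiate at $T=0$. This shows that $Y_i$ solves \eqref{lmi}. If $Y$ is any solution, integrate \eqref{lmi} along a delay-free $L^2$ trajectory from $\xi$. Since $x(t)\to0$, its cost is at least $\xi'Y\xi$. So $Y\le Y_i$.

With delay $h$ and datum $(\xi,0)$, the state is $e^{A_it}\xi$ on $[0,h]$. Afterwards it solves the delay-free system with the free input $v(t)=u(t-h)$. Therefore
\begin{equation}\label{phi2}
\Phi_i(P)=\int_0^he^{A_i't}\Big[Q_i+\sum_kC_{ik}'PC_{ik}\Big]e^{A_it}dt+e^{A_i'h}Y_ie^{A_ih}.
\end{equation}
The right sides of \eqref{phi} and \eqref{phi2} agree for every symmetric matrix in place of $Y_i$, as one sees by differentiating in $h$.

(2) By the last observation, the upper bound on $P$ in the program is nondecreasing in $Y$. So the feasible matrices $P$ form exactly the set $\mathcal S$, and Theorem \ref{main} applies.

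(3) We repeat Step 4 of Appendix C. In \eqref{mode} we now have $\zeta^*B_i=0$, so $g=\zeta^*x$. Thus the weaker hypothesis already gives \eqref{H}. To exclude $(\beta)$, by \eqref{obst} it suffices to prove $V^P(\pi_Tz)\le c\,\E|x(T+h)|^2$ for zero weights.

For $t\in[T,T+h]$ put $\check x(t)=\E[x(t)|\cF_T]$ and $\check\sigma_k(t)=\E[\sigma_k(t)|\cF_T]$. The input acting on this interval is $\cF_T$-measurable. So every continuation of $\pi_Tz_1$ by system 1 has state $\check x-\E x$ there, and every continuation of $\pi_Tz_2$ by system 2 has state $\E x$. Arguing as for \eqref{phi2},
\[
V^P(\pi_Tz)\le\E\int_T^{T+h}\sum_k\check\sigma_k'P\check\sigma_k\,dt+c\,\E|\check x(T+h)|^2 .
\]
Moreover
\[
x(T+h)=\check x(T+h)+\sum_k\int_T^{T+h}e^{A(T+h-t)}\sigma_k\,dw_k .
\]
The two terms are orthogonal, and the matrices $e^{A(T+h-t)}$ have uniformly bounded inverses. Hence $\E|\check x(T+h)|^2+\E\int_T^{T+h}\sum_k|\sigma_k|^2dt\le c\,\E|x(T+h)|^2$. Jensen's inequality completes the proof. \qed

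\subsection{Appendix F: Proof of Theorem \ref{margin}}

Take zero weights, drop the index $1$, and write $\Psi_h$ for the map $\Psi$ with delay $h$. Condition \eqref{H} does not depend on $h$. By \eqref{phi}, $\Psi_h(S)$ is continuous and nondecreasing in $h$. By Theorem \ref{main}(iv), the delays that allow stabilization form a set that is either empty or an interval $[0,h^*)$. Assume from now on that it is not empty.

Put $\mathcal C(P)=\sum_kC_k'PC_k$ and $\cG(P)=A'P+PA+\mathcal C(P)$. The second moment of the free motion evolves under the order-preserving semigroup $e^{t\cG^*}$. So a matrix $X\ge0$ has a bounded orbit if and only if its range lies in $\cN$. We shall use the following fact:
\begin{equation}\label{inv}
\text{if $X\ge0$ and $\cG^*(X)$ vanishes on $\ker X$, then the range of $X$ is invariant.}
\end{equation}
Indeed, for $\zeta\in\ker X$, the identity $\zeta'\cG^*(X)\zeta=0$ gives $XC_k'\zeta=0$, and then $\cG^*(X)\zeta=0$ gives $XA'\zeta=0$.

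If $X$ is the orthogonal projection onto $\cN$, each $e^{t\cG^*}X$ has a bounded orbit and so has range in $\cN$. Differentiating at $t=0$ and using \eqref{inv} shows that $\cN$ is invariant. This argument applies to every tuple.

\textit{Sufficiency.} Suppose that $\cV_n=\R^n$, and fix $h$. Apply Theorem \ref{main}(ii) to the delay-free system with initial state $\kappa\xi$ and $\eta(0)=0$, and multiply the solution by $\kappa$. We find that for every $\xi$ some control $v$ gives
\begin{equation}\label{df}
dx=(Ax+Bv)dt+\sum_k(C_kx+D_kv)dw_k,\qquad x(0)=\xi,\qquad\E|x(t)|^2\to0 .
\end{equation}
This property passes to all quotients of $\Sigma$.

Call $(P,Y)$ a \emph{certificate} if it satisfies \eqref{lmi}, $Y\ge0$, and
\[
0\le P\le P_h:=Y+\int_0^he^{A't}\Pi e^{At}dt=\int_0^he^{A't}\mathcal C(P)e^{At}dt+e^{A'h}Ye^{Ah}.
\]
If $(\beta)$ holds, then $(P,\Psi_0(P))$ is a certificate with $P\ne0$. We claim that, for any tuple with property \eqref{df} and any certificate, $P_h$ vanishes on $\cN+\cR$. Since $0\le P\le P_h$ and $0\le Y\le P_h$, the pair $(P,Y)$ then descends to a certificate of the quotient by $\cN+\cR$. By induction $P$ vanishes on $\cV_n=\R^n$. So $(\beta)$ fails and the system is stabilizable. It remains to prove the claim.

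Let $\xi\in\cR$. Integrating \eqref{lmi} along a path that steers $\xi$ to zero with $C_kx+D_kv=0$ gives $\xi'Y\xi\le0$. So $Y$ vanishes on $\cR$. The second formula for $P_h$ shows that $P_h$ does too.

Let $\xi\in\cN$ and $X(t)=e^{t\cG^*}(\xi\xi')$. The first formula for $P_h$ gives
\begin{equation}\label{sub}
\cG(P_h)=e^{A'h}\Pi e^{Ah}+\mathcal C(P_h-P)\ge0 .
\end{equation}
So $\tr(P_hX(t))$ is nondecreasing. Let $X$ be a limit point of the bounded averages $T^{-1}\int_0^TX(t)dt$ as $T\to\infty$. Then $X\ge0$, $\cG^*(X)=0$ and $\tr(P_hX)\ge\xi'P_h\xi$. The range $\mathcal U$ of $X$ lies in $\cN$, and it is invariant by \eqref{inv}.

Since $\tr(X\cG(P_h))=0$, \eqref{sub} gives $\Pi\,\mathcal U=\{0\}$ and $(P_h-P)C_k\,\mathcal U=\{0\}$. Hence $P_h\zeta=Y\zeta$ and $PC_k\zeta=YC_k\zeta$ for $\zeta\in\mathcal U$. By \eqref{lmi}, $\Pi\zeta=0$ forces $M\zeta=0$. These relations yield
\[
\cG(Y)\zeta=0,\qquad\Big(B'Y+\sum_kD_k'YC_k\Big)\zeta=0,\qquad\zeta\in\mathcal U .
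\]
Let $y$ be the free motion from $\zeta\in\mathcal U$. It stays in $\mathcal U$ and is bounded in mean square. Let $x$ satisfy \eqref{df} with $x(0)=\zeta$. By It\^o's formula and the last display, $\E[x(t)'Yy(t)]$ is constant. It tends to zero, so $\zeta'P_h\zeta=\zeta'Y\zeta=0$. Thus $\tr(P_hX)=0$ and $P_h\xi=0$. The claim is proved.

\textit{Necessity.} Suppose that $\cV_n\ne\R^n$. The sequence $\cV_j$ is constant from $j=n$ on, so the nonzero quotient $\Sigma/\cV_n$ has $\cN=\cR=\{0\}$. Its drift pair is stabilizable. A matrix satisfying $(\beta)$ for the quotient pulls back to one for $\Sigma$, because $L^2$ trajectories project to $L^2$ trajectories with the same cost. We may therefore assume that $\cN=\cR=\{0\}$ for $\Sigma$ itself, and we must prove $(\beta)$ for large $h$.

There is $P>0$ with $\cG(P)>0$. Otherwise separation would give a nonzero $X\ge0$ with $\cG^*(X)\le0$. Its orbit would be bounded, contrary to $\cN=\{0\}$. Fix such a $P$ and put $Y=\Psi_0(P)$. We shall show that
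\begin{equation}\label{goal}
\lim_{h\to\infty}\xi'\Psi_h(P)\xi>\xi'P\xi\qquad\text{for all }\xi\ne0 .
\end{equation}
Monotonicity in $h$ and compactness of the unit sphere then give $\Psi_h(P)>P$ for large $h$.

Let $\mathcal W$ be the subspace on which the limit is finite. By \eqref{phi2}, $\Psi_{h+t}(P)\ge e^{A't}\Psi_h(P)e^{At}$, so $\mathcal W$ is $A$-invariant. If $A$ is Hurwitz on $\mathcal W$, then for $0\ne\xi\in\mathcal W$ and $x(t)=e^{At}\xi$ the limit equals
\[
\int_0^\infty x'\mathcal C(P)x\,dt=\xi'P\xi+\int_0^\infty x'\cG(P)x\,dt>\xi'P\xi,
\]
and \eqref{goal} follows.

It remains to exclude an eigenvector $\xi$ in the complexification of $\mathcal W$ with $A\xi=\lambda\xi$ and $\re\lambda\ge0$. For such a vector,
\[
\xi^*\Psi_h(P)\xi=\xi^*\mathcal C(P)\xi\int_0^he^{2t\re\lambda}dt+e^{2h\re\lambda}\,\xi^*Y\xi
\]
is bounded in $h$. So $C_k\xi=0$ for all $k$. If $\re\lambda=0$, then $e^{\lambda t}\xi$ is a bounded free motion, contrary to $\cN=\{0\}$. Hence $\re\lambda>0$ and $Y\xi=0$.

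Stack the $C_k$ and the $D_k$ into matrices $C$ and $D$, and put
\[
\mathsf T(s)=\begin{pmatrix}sI-A&-B\\C&D\end{pmatrix}.
\]
Since $Y\xi=0$ and $P>0$, there are complex delay-free $L^2$ trajectories $y_j$ from $\xi$ with $[C\ \ D]y_j\to0$ in $L^2$. Thus $\mathsf T\hat y_j\to\binom{\xi}{0}$ uniformly on a disc around $\lambda$.

Write $\mathsf T=U_1\Lambda U_2$ in Smith form, with unimodular polynomial matrices $U_1,U_2$ and nonzero invariant factors $\delta_1,\dots,\delta_\rho$. For $l\le\rho$, the $l$th entry of $U_1^{-1}\mathsf T\hat y_j$ vanishes at $\lambda$ at least to the order of $\delta_l$. The other entries vanish identically. Both properties survive the uniform limit. So $\mathsf T(s)r(s)=\binom{\xi}{0}$ has a rational solution $r$ with no pole at $\lambda$.

Choose a scalar polynomial $b$ such that $br$ is polynomial and $b(\lambda)=1$. Since $\mathsf T(s)\binom{\xi}{0}=(s-\lambda)\binom{\xi}{0}$, the polynomial vector
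\[
p(s)=b(s)\Big[\binom{\xi}{0}-(s-\lambda)r(s)\Big]
\]
satisfies $\mathsf Tp=0$ and $p(\lambda)=\binom{\xi}{0}$. Let $\chi$ be a smooth function equal to $1$ near $t=0$ and to $0$ for $t\ge1$. Then $\binom{x}{v}=p(d/dt)\big(\chi(t)e^{\lambda t}\big)$ solves $\dot x=Ax+Bv$ and $Cx+Dv=0$, with $x(0)=\xi$ and $x(1)=0$. The real and imaginary parts of $\xi$ therefore span a nonzero $A$-invariant subspace of $\bigcap_k\ker C_k$ whose points can be steered to zero in this way. This contradicts $\cR=\{0\}$. \qed

\end{document}
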